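\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\Px}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\wt}{\widetilde}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{A Short Proof of Barrier Optimality in De Finetti's Poissonian Dividend Problem under a Spectrally Positive Markov Additive Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Bo, Wang and Yan on De Finetti's dividend problem with capital injection. The surplus is a spectrally positive Markov additive process with finitely many regimes and positive discount rates. Its L\'evy components and its downward switching jumps have finite means. Dividends are confined to the arrival times of an independent Poisson process, and capital must be injected, at a unit cost above one, to keep the surplus non-negative. The theorem states that it is optimal to reflect the surplus at zero and to pay, at each Poisson time, the excess over a regime-dependent barrier. Our proof rests on one pathwise identity for the period between two dividend dates, followed by Banach's fixed point theorem and a discrete-time verification. It needs no scale functions, excursion theory, It\^o formula or smoothness, and it does not assume the dynamic programming principle.
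\end{abstract}

\section{Introduction}\label{sec:intro}

A firm must decide how much of its surplus to hand to its shareholders and how much to hold against future losses. \citet{DF57} posed this as a control problem for a random walk and found a barrier rule to be optimal. In the bail-out version, the shareholders must also supply costly capital whenever the surplus would become negative. This version was solved for spectrally negative L\'evy processes by \citet{APP07}. With dividends restricted to Poisson times, it was solved by \citet{PY16} in the spectrally positive case and by \citet{NPYY18} in the spectrally negative case. \citet{MNP25} allow jumps of both signs, under a regularity hypothesis.

A Markov additive process (MAP) lets the dynamics of the surplus depend on an economic regime. The usual treatment goes back to \citet{JP12}: one stops at the first change of regime, solves a single-regime problem with a terminal payoff, and iterates. See \citet{NPY19}, \citet{WYY22} and \citet{MNPY23} for unrestricted dividend times, and \citet{MMNP22} for Poissonian dividends under a spectrally negative MAP. Along these lines, \citet[Theorem 2.1]{BWY23} proved that a regime-modulated double barrier strategy is optimal for Poissonian dividends under a spectrally positive MAP with finitely many regimes and finite means. Their single-regime problem calls for scale functions, excursion theory, separate arguments for bounded and unbounded variation, and a variational inequality.

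On the other hand, one may cut time at the dividend dates. \citet{ABT11} did so for a L\'evy model without injections. For a Brownian model with deterministic dates, \citet{KRS18} composed a dividend operator with an issuance operator, and obtained a contraction on functions at bounded distance from the identity. The work closest to ours is \citet{Noba26}, who applies dynamic programming between dividend dates to concave functions of bounded slope. That paper covers general modulating processes and renewal dates, and it characterizes all optimal strategies. In particular it contains the optimality theorem of \citet{BWY23}. Its argument begins with a priori bounds, obtained by comparison with the zero-barrier strategy, and with two successive modifications of an arbitrary strategy (Lemmas 3.7 and 3.8 there). The bounds are then built into the function class for the dynamic programming step.

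The aim of this paper is a shorter and self-contained proof of the theorem of \citet{BWY23}. We take the decomposition at dividend dates and the use of concavity from \citet{Noba26}, and the form of the contraction from \citet{KRS18}. The passage from concavity to a barrier is the base-stock argument of inventory theory \citep{BGG55}. The simplification comes from writing the payoff of one period in terms of the \emph{total capital supplied}, that is, the initial surplus $x$ plus the injections so far. After the integration by parts familiar from (3.7) of \citet{Noba26}, the payoff equals $\phi x$ plus a concave non-increasing functional of this one path, where $\phi$ is the unit cost of capital. The smallest feasible path is the maximum of $x$ and the running loss. This observation, identity \eqref{eq:key} below, shows at once that minimal injection is best, that concavity is preserved, and that slopes stay at most $\phi$. As a result we need no preliminary reduction of strategies, no a priori bound on the value function and no comparison of infinite-horizon controlled paths. We do not recover the scale function formulas of \citet{BWY23} or the necessary conditions of \citet{Noba26}.

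Section~\ref{sec:model} sets up the problem and states the theorem. Section~\ref{sec:aux} solves an auxiliary one-period problem, and Section~\ref{sec:proof} proves the theorem. Two standard facts about the uncontrolled process are collected in Appendix~\ref{app}.

\section{Problem Formulation and Main Result}\label{sec:model}

Write $\R_+:=[0,\infty)$. Let $Y$ be a continuous-time Markov chain on a finite set $I$, with generator $(\lambda_{ij})$ and switching times $\ell_1<\ell_2<\cdots$. For $i,j\in I$, let $X^i$ be a L\'evy process without downward jumps, and let $J_{ij}^{(1)},J_{ij}^{(2)},\dots$ be copies of a random variable $J_{ij}\le0$. Let $N$ be a Poisson process of rate $\gamma>0$ with arrival times $T_1<T_2<\cdots$, and put $T_0:=0$. All these objects are independent, and we assume
\begin{equation}\label{eq:means}
\Ex|X^i_1|<\infty,\qquad \Ex|J_{ij}|<\infty,\qquad i,j\in I.
\end{equation}
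The uncontrolled surplus is
\begin{equation}\label{eq:X}
X_t=X_0+\sum_{j\in I}\int_{(0,t]}\mathbf 1_{\{Y_{s-}=j\}}\,dX^j_s+\sum_{n\ge1}J^{(n)}_{Y_{\ell_n-}Y_{\ell_n}}\mathbf 1_{\{\ell_n\le t\}}.
\end{equation}
We write $\Px_{x,i}$ and $\Ex_{x,i}$ when $(X_0,Y_0)=(x,i)$. The filtration $(\F_t)$ satisfies the usual conditions and, as is customary, $(X,Y,N)$ is Markov with respect to it. By the strong Markov property, for each $n\ge0$,
\begin{equation}\label{eq:restart}
\text{given $\F_{T_n}$, the process }(X_{T_n+t}-X_{T_n},\,Y_{T_n+t},\,N_{T_n+t}-n)_{t\ge0}\text{ has law }\Px_{0,Y_{T_n}}.
\end{equation}
Fix discount rates $r_i>0$ and a unit cost of capital $\phi>1$. Put
\[
A_t:=e^{-\int_0^t r_{Y_s}ds},\qquad T:=T_1,\qquad X^*:=\sup_{t\le T}|X_t|.
\]
Apart from \eqref{eq:restart}, the proof of optimality uses only two properties of the model:
\begin{equation}\label{eq:constants}
\Ex_{x,i}[A_{T_n}]\le\beta^n\ \text{ with }\ \beta:=\frac{\gamma}{\gamma+\min_j r_j}<1,
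\qquad\quad
\kappa:=\max_{i\in I}\Ex_{0,i}[X^*]<\infty.
\end{equation}
The first holds because $A_t\le e^{-t\min_j r_j}$. The second is Lemma~\ref{lem:moment}.

A strategy is a pair $(D,R)$ of non-decreasing, right-continuous, adapted processes with $D_{0-}=R_{0-}=0$. They record the cumulative dividends and injections. The strategy is \emph{admissible} if $D_t=\sum_{n\ge1}\Delta D_{T_n}\mathbf 1_{\{T_n\le t\}}$,
\[
U_t:=X_t-D_t+R_t\ge0\ \text{ for all }t\ge0,\qquad\text{and}\qquad \Ex_{x,i}\int_{[0,\infty)}A_t\,dR_t<\infty.
\]
The value function is
\begin{equation}\label{eq:V}
V(x,i):=\sup_{(D,R)\text{ admissible}}\Ex_{x,i}\int_{[0,\infty)}A_t\,d(D_t-\phi R_t),\qquad (x,i)\in\R_+\times I.
\end{equation}
For $\vec b\in\R_+^I$, the double barrier strategy $(D^{0,\vec b},R^{0,\vec b})$ is the pair determined, one period after another, by
\begin{equation}\label{eq:barrier}
\Delta D_{T_n}=\bigl(U_{T_n-}+\Delta X_{T_n}-b_{Y_{T_n}}\bigr)^+,\quad n\ge1,\qquad R_t=\sup_{s\le t}\,(D_s-X_s)^+ .
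\end{equation}
Let $V_{0,\vec b}(x,i)$ denote the expectation in \eqref{eq:V} for this strategy.

\begin{theorem}\label{thm:main}
In the model above, under \eqref{eq:means}, there exists $\vec b^*\in\R_+^I$ such that $(D^{0,\vec b^*},R^{0,\vec b^*})$ is admissible and
\[
V_{0,\vec b^*}(x,i)=V(x,i)\qquad\text{for all }(x,i)\in\R_+\times I.
\]
Moreover, $V(\cdot,i)$ is finite and concave, and $b_i^*$ may be any maximizer of $x\mapsto V(x,i)-x$ on $\R_+$. Every such maximizer is strictly positive if $X^i$ is not a subordinator.
\end{theorem}

\citet{BWY23} exclude subordinators, so in their setting all the barriers are positive. The proof has three stages:
\begin{itemize}
\item[(i)] solve the injection problem on $[0,T]$ path by path (Lemma~\ref{lem:path});
\item[(ii)] append one dividend decision and take a fixed point (Proposition~\ref{prop:fixed});
\item[(iii)] compare every admissible strategy with this fixed point at the times $T_n$ (Section~\ref{sec:proof}).
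\end{itemize}

\section{Auxiliary One-Period Control Problem}\label{sec:aux}

Let $\|\cdot\|$ be the supremum norm on $\R_+\times I$, and put $\iota(x,i):=x$. Our terminal payoffs belong to
\[
\cC:=\bigl\{w:\R_+\times I\to\R;\ \|w-\iota\|<\infty,\ \ x\mapsto w(x,i)-\phi x\text{ is concave and non-increasing for all }i\bigr\}.
\]
Note that a finite, concave, non-increasing function on $\R_+$ is continuous, also at $0$.

In this section $X_0=0$, and the initial surplus $x\ge0$ is a parameter. Fix a sample path. We call a non-decreasing right-continuous function $\rho$ on $[0,T]$, with $\rho_{0-}=0$, \emph{feasible for $x$} if $x+X_t+\rho_t\ge0$ on $[0,T]$. For $w\in\cC$, its payoff is
\[
H_w(x,\rho):=A_T\,w(x+X_T+\rho_T,Y_T)-\phi\int_{[0,T]}A_t\,d\rho_t .
\]
Define the running loss, the injection that reflects the surplus at zero, and the payoff of that injection by
\[
m_t:=\sup_{s\le t}(-X_s),\qquad \rho^x_t:=(m_t-x)^+,\qquad H_w(x):=H_w(x,\rho^x).
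\]
The following two operators describe a period of reflection and a dividend decision, respectively:
\[
\cP w(x,i):=\Ex_{0,i}[H_w(x)],\qquad \cM v(x,i):=\sup_{0\le d\le x}\{d+v(x-d,i)\}.
\]

\begin{proposition}\label{prop:fixed}
There is a unique $w\in\cC$ with $w=\cM\cP w$.
\end{proposition}

We prepare the proof with two lemmas. The first is deterministic and carries the main idea.

\begin{lemma}\label{lem:path}
Let $w\in\cC$. On every sample path:
\begin{itemize}
\item[(a)] $H_w(x,\rho)\le H_w(x)$ whenever $\rho$ is feasible for $x$;
\item[(b)] $x\mapsto H_w(x)-\phi x$ is concave and non-increasing;
\item[(c)] $|H_w(x)-A_Tx|\le\|w-\iota\|+(2+\phi)X^*$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\rho$ be feasible for $x$, and let $S_t:=x+\rho_t$ be the total capital supplied. Since $S$ is non-decreasing, feasibility gives $S_t\ge x\vee m_t$. Equality holds for $\rho=\rho^x$. Integration by parts gives
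\[
\int_{[0,T]}A_t\,d\rho_t=A_TS_T-x+\int_0^Tr_{Y_t}A_tS_t\,dt.
\]
Hence
\begin{equation}\label{eq:key}
H_w(x,\rho)=\phi x+F(S),\qquad
F(S):=A_T\bigl[w(X_T+S_T,Y_T)-\phi S_T\bigr]-\phi\int_0^Tr_{Y_t}A_tS_t\,dt.
\end{equation}
By the definition of $\cC$, the functional $F$ is concave on the convex set of c\`adl\`ag paths $S\ge m$, and it is non-increasing for the pointwise order. Thus $F(S)\le F(x\vee m)$, which is (a). For each $t$, the map $x\mapsto x\vee m_t$ is convex and non-decreasing. Thus $x\mapsto F(x\vee m)$ is concave and non-increasing, which is (b). Finally, (c) follows from the definition of $H_w(x)$, because $A\le1$, $|X_T|\le X^*$ and $0\le\rho_T^x\le X^*$.
\end{proof}

The second lemma produces the barrier.

\begin{lemma}\label{lem:barrier}
Let $w\in\cC$, $v:=\cP w$ and $i\in I$. Then $v(\cdot,i)$ is finite and bounded below, and $v(x,i)-\phi x$ is concave and non-increasing in $x$. The function $v(x,i)-x$ attains its maximum on $\R_+$, and for any maximizer $b_i$,
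\begin{equation}\label{eq:M}
\cM v(x,i)=(x-b_i)^++v(x\wedge b_i,i).
\end{equation}
Furthermore, $\cM v\in\cC$.
\end{lemma}

\begin{proof}
Put $a:=\Ex_{0,i}[A_T]\in(0,\beta]$. By Lemma~\ref{lem:path}(c) and \eqref{eq:constants}, $v(x,i)-ax$ is bounded. Together with Lemma~\ref{lem:path}(b), this gives the first assertion. The function $g(x):=v(x,i)-x$ is continuous and concave, and it tends to $-\infty$ since $a<1$. So it has a maximizer $b_i$, and it is non-decreasing on $[0,b_i]$. Therefore
\[
\cM v(x,i)=x+\max_{0\le y\le x}g(y)=x+g(x\wedge b_i),
\]
which is \eqref{eq:M}. The function $g(x\wedge b_i)$ is bounded and concave. Also, $\cM v(x,i)-\phi x$ equals $v(x,i)-\phi x$ on $[0,b_i]$ and has slope $1-\phi<0$ afterwards, so it is non-increasing. Hence $\cM v\in\cC$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
The set $\cC$ contains $\iota$ and is complete for the distance $\|w-w'\|$. By Lemma~\ref{lem:barrier}, $\cM\cP$ maps $\cC$ into itself. Since $|H_w(x)-H_{w'}(x)|\le A_T\|w-w'\|$, we have
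\[
\|\cM\cP w-\cM\cP w'\|\le\|\cP w-\cP w'\|\le\beta\|w-w'\|.
\]
Banach's fixed point theorem applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $w$ be the fixed point of Proposition~\ref{prop:fixed}, put $v:=\cP w$, and let $b_j^*$ be any maximizer of $v(x,j)-x$, for each $j\in I$. Since $w=\cM v$, identity \eqref{eq:M} shows that
\begin{equation}\label{eq:div}
d+v(z-d,j)\le w(z,j)\quad\text{for }0\le d\le z,\qquad\text{with equality for }d=(z-b_j^*)^+.
\end{equation}
We show that $V\le v=V_{0,\vec b^*}$. Fix $(x,i)\in\R_+\times I$ and write $\Ex$ for $\Ex_{x,i}$.

\medskip\noindent\emph{Step 1: no admissible strategy earns more than $v$.}
Let $(D,R)$ be admissible, and put
\[
B_n:=\int_{[0,T_n]}A_t\,d(D_t-\phi R_t),\qquad G_n:=B_n+A_{T_n}v(U_{T_n},Y_{T_n}).
\]
Since $D_0=0$ and $v(y,i)-\phi y$ is non-increasing in $y$, we have $G_0=v(x+R_0,i)-\phi R_0\le v(x,i)$.

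Fix $n\ge0$, and mark with a tilde the quantities built from the restarted process in \eqref{eq:restart}. Thus $\wt T=T_{n+1}-T_n$ and $A_{T_n+t}=A_{T_n}\wt A_t$. Put $\rho_t:=R_{T_n+t}-R_{T_n}$. For $0\le t\le\wt T$,
\[
U_{T_n}+\wt X_t+\rho_t=U_{T_n+t}+D_{T_n+t}-D_{T_n}\ge0,
\]
so $\rho$ is feasible for $U_{T_n}$. At $t=\wt T$ this quantity equals $z:=U_{T_{n+1}}+d$, where $d:=\Delta D_{T_{n+1}}\in[0,z]$. By \eqref{eq:div} and then Lemma~\ref{lem:path}(a),
\begin{align}
G_{n+1}&=B_n+A_{T_n}\Bigl\{\wt A_{\wt T}\bigl[d+v(z-d,Y_{T_{n+1}})\bigr]-\phi\int_{[0,\wt T]}\wt A_t\,d\rho_t\Bigr\}\nonumber\\
&\le B_n+A_{T_n}\wt H_w(U_{T_n},\rho)\ \le\ B_n+A_{T_n}\wt H_w(U_{T_n}).\label{eq:step}
\end{align}
The variables $B_n$, $G_n$, $G_{n+1}$ and $\wt H_w(U_{T_n})$ have integrable negative parts, by admissibility, Lemma~\ref{lem:barrier} and Lemma~\ref{lem:path}(c). By \eqref{eq:restart},
\[
\Ex\bigl[\wt H_w(U_{T_n})\,\big|\,\F_{T_n}\bigr]=\cP w(U_{T_n},Y_{T_n})=v(U_{T_n},Y_{T_n}).
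\]
Hence $\Ex[G_{n+1}]\le\Ex[G_n]$, and so
\begin{equation}\label{eq:tel}
\Ex[B_n]+\Ex\bigl[A_{T_n}v(U_{T_n},Y_{T_n})\bigr]\le v(x,i),\qquad n\ge0.
\end{equation}
Now let $n\to\infty$. The second term has non-negative lower limit, because $v$ is bounded below and $\Ex[A_{T_n}]\le\beta^n$. The first term tends to the expectation in \eqref{eq:V}, by monotone convergence applied to $D$ and $R$ separately. Therefore $V(x,i)\le v(x,i)$.

\medskip\noindent\emph{Step 2: the barrier strategy earns $v$.}
Let $(D,R)$ be given by \eqref{eq:barrier} with $\vec b=\vec b^*$. Then $R_0=0$ and $U\ge0$. The barriers are non-negative, so a dividend never triggers an injection:
\[
\Delta R_{T_{n+1}}=\bigl(d-U_{T_{n+1}-}-\Delta X_{T_{n+1}}\bigr)^+=\bigl(-U_{T_{n+1}-}-\Delta X_{T_{n+1}}\bigr)^+.
\]
In the notation of Step 1, \eqref{eq:barrier} therefore reads
\begin{equation}\label{eq:local}
\rho_t=(\wt m_t-U_{T_n})^+\quad\text{for }0\le t\le\wt T,\qquad d=\bigl(z-b^*_{Y_{T_{n+1}}}\bigr)^+.
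\end{equation}
In particular $\rho_{\wt T}\le\wt X^*$. By \eqref{eq:restart} and \eqref{eq:constants},
\[
\Ex\int_{[0,\infty)}A_t\,dR_t\le\sum_{n\ge0}\kappa\beta^n<\infty,
\]
so the strategy is admissible. By \eqref{eq:local}, both inequalities in \eqref{eq:step} are equalities. Since $G_0=v(x,i)$, equality also holds in \eqref{eq:tel}. For $n\ge1$ we have $0\le U_{T_n}\le\max_jb_j^*$, so the second term in \eqref{eq:tel} tends to zero. Hence $V_{0,\vec b^*}(x,i)=v(x,i)$.

Steps 1 and 2 give $V=v=V_{0,\vec b^*}$. This proves every assertion except the positivity of the barriers.

\medskip\noindent\emph{Step 3: positivity.}
Suppose that $X^i$ is not a subordinator, and work under $\Px_{0,i}$. Almost surely $m_t>0$ for all $t>0$, by Lemma~\ref{lem:regular}. The function $w=\cM v$ is non-decreasing, and $0\le (x\vee m_t)-m_t\le x\mathbf 1_{\{m_t<x\}}$. So \eqref{eq:key} gives, for $x>0$,
\[
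\frac{v(x,i)-v(0,i)}{x}\ge\phi-\phi\,\Ex_{0,i}\Bigl[A_T\mathbf 1_{\{m_T<x\}}+\int_0^Tr_{Y_t}A_t\mathbf 1_{\{m_t<x\}}\,dt\Bigr].
\]
The variable in brackets is at most $1$, and it tends to $0$ almost surely as $x\downarrow0$. The right-hand side thus tends to $\phi>1$. So $0$ does not maximize $v(x,i)-x$, and $b_i^*>0$. \qed

\appendix
\section{Preliminaries on the Uncontrolled Process}\label{app}

\begin{lemma}\label{lem:moment}
Under \eqref{eq:means}, $\Ex_{0,i}[X^*]<\infty$ for every $i\in I$.
\end{lemma}

\begin{proof}
By the L\'evy--It\^o decomposition, $X^j_t=c_jt+Q^j_t+K^j_t$. Here $Q^j$ is a martingale with independent increments and $\Ex[(Q^j_t)^2]=s_jt$ for some finite $s_j$. The process $K^j$ is the sum of the jumps of size at least $1$, and $\Ex[K^j_1]<\infty$ by \eqref{eq:means}. Given $Y$, the process $\int_{(0,t]}\mathbf 1_{\{Y_{s-}=j\}}dQ^j_s$ is a martingale with second moment at most $s_jt$. The expected number of switches in $[0,t]$ is at most $t\max_j|\lambda_{jj}|$. Doob's inequality and \eqref{eq:X} now give
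\[
\Ex_{0,i}\Bigl[\sup_{s\le t}|X_s|\Bigr]\le\sum_{j\in I}\Bigl(|c_j|t+2\sqrt{s_jt}+t\,\Ex[K^j_1]\Bigr)+t\max_j|\lambda_{jj}|\max_{j\ne k}\Ex|J_{jk}|\le C(1+t)
\]
for a constant $C$. It remains to note that $T$ is independent of $X$ and has finite mean.
\end{proof}

The last lemma is needed only for the positivity of the barriers.

\begin{lemma}\label{lem:regular}
If $X^i$ is not a subordinator, then $\Px_{0,i}$-almost surely $\inf_{s\le t}X_s<0$ for all $t>0$.
\end{lemma}

\begin{proof}
A L\'evy process that starts at $0$, has no downward jumps and is not a subordinator enters $(-\infty,0)$ immediately, almost surely. This is obvious for a pure negative drift, and otherwise it is Theorem VII.1 of \citet{Bertoin96} applied to the negative of the process. Under $\Px_{0,i}$, the process $X$ coincides with $X^i$ on $[0,\ell_1)$, and $\ell_1>0$.
\end{proof}

\end{document}
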